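# Sharp Circuit Counts in Variational Shadow Quantum Learning for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational shadow quantum learning (VSQL) slides $k$-qubit circuits over the $m$ windows of a qubit chain and passes the measured expectations to a linear layer. Li, Song and Wang characterized when it separates two states. We extend their theorem to arbitrary finite data sets and count the circuits required. For every $k$, $\lceil(3m+1)/2\rceil+2$ circuits classify everything that VSQL can classify at all. This is optimal to within two circuits when $2^k\ge 3m$. We then ask when every local minimum of the training loss classifies correctly. For sliding circuits on a chain of at least $2k$ qubits, the threshold is $2^k$ circuits up to a factor $O(m^2)$. If each window has its own circuits, four per window always suffice, and three do not in general.

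## 1 Introduction

Variational classifiers built from small circuits suit near-term hardware. A prominent example is VSQL, introduced by Li, Song and Wang [1]. Their classification theorem [1, Theorem 2 and Corollary 2.1] says that two states can be separated exactly when some shadow feature, or equivalently some local marginal, tells them apart. It concerns one state per class and asserts only that good parameters exist. It leaves open how many circuits a whole data set requires, and whether training can get stuck.

Two upper bounds follow from known work. Using all local Pauli strings as features, as in post-variational networks [2], takes $4^k-1$ circuits. Nakamura's decomposition of a Hermitian matrix into four projections [3], adapted to each window, gives $4m$ circuits. Rabanovich [4] showed that three projections are insufficient in large dimension. More recent models train a local observable entry by entry [5] or compare the observables reachable from a fixed readout [6]. We know of no earlier lower bound for sliding circuits.

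As for training, spurious local minima occur in underparameterized quantum networks [7, 8]. They are often expected to disappear once the number of parameters exceeds the dimension of the model [9]. The gradient variance analysis in [1] does not address them.

**Contributions.** First, we lower the bound $4m$ to $3m/2+O(1)$ by exploiting the overlap of windows. We prove a lower bound that matches it within two circuits for $k\ge\log_2(3m)$, and we find the optimal order for all $m$ and $k$. Second, we show that sliding creates spurious local minima with as many as $2^{k-3}$ circuits, which can be far beyond overparameterization, and that $O(m^22^k)$ circuits remove them. Finally, we prove that four separate circuits per window remove them for every $k$ and every data set.

## 2 Method

### 2.1 Preliminaries and notations

There are $n$ qubits. A shadow circuit acts on $k$ adjacent ones, so there are $m=n-k+1$ windows of dimension $d=2^k$. The number of circuits is $r$. In [1], $k$ and $r$ are called $n_{qsc}$ and $n_s$. We write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices and $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$.

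Let $\mathcal H_0$ be the space of traceless Hermitian $d\times d$ matrices, and let $A^{(i)}$ denote $A$ acting on window $i$. Put

$$\mathcal V=\operatorname{span}\{A^{(i)}:A\in\mathcal H_0,\ 1\le i\le m\}.$$

We allow a shadow circuit to be any $k$-qubit unitary. The measured observables then form the set

$$\mathcal S=\{U^\dagger\sigma_x^{\otimes k}U\}=\{S\in\mathcal H_0:S^2=I\}.$$

This is a connected real algebraic manifold of dimension $d^2/2$. It contains every non-identity Pauli string.

### 2.2 Sketch of the model

Given $S_1,\dots,S_r\in\mathcal S$, weights $w\in\mathbb R^{m\times r}$ and a bias $b$, VSQL assigns to a state $\rho$ the score $\operatorname{Tr}(H\rho)+b$, where

$$H=\Phi(w,S):=\sum_{i=1}^m\sum_{s=1}^r w_{is}S_s^{(i)}.$$

A data set is a finite list $(\rho_j,y_j)$ in which both labels $y_j=\pm1$ occur. It is *classified* if all margins $z_j=y_j(\operatorname{Tr}(H\rho_j)+b)$ are positive.

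Represent each state by the tuple of its $m$ window marginals. The data set is *window-separable* if the convex hulls of the two classes of tuples are disjoint. By hyperplane separation, this holds exactly when some $(H,b)\in\mathcal V\times\mathbb R$ classifies it.

We also consider *untied* VSQL. Here each circuit is assigned to one window, and its weights in the other windows are frozen at zero.

### 2.3 Loss function

The loss is $\mathcal L=\sum_j\ell(z_j)$. We assume that $\ell$ is differentiable and nonincreasing, that $\ell'<0$ on $(-\infty,0]$, and that $\ell$ is $C^2$ near $0$ with $\ell''(0)>0$. This covers the sigmoid square loss $\frac12(1+e^z)^{-2}$ of [1], the logistic loss and the squared hinge loss.

A *trap* is a local minimum of $\mathcal L$ in $(w,S,b)$ that fails to classify the data although they are window-separable.

### 2.4 Analytical gradients

The tangent space to $\mathcal S$ at $S$ consists of the Hermitian $T$ that anticommute with $S$. We use the chart

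$$T\mapsto (S+T)(I+T^2)^{-1/2}=S+T-\tfrac12ST^2+O(\|T\|^3).\tag{1}$$

For $G\in\mathcal V$, let $G_i\in\mathcal H_0$ be its partial trace onto window $i$. Write $w_s$ for the $s$-th column of $w$, and $G(w_s)=\sum_iw_{is}G_i$. A point is critical for $\langle G,\Phi\rangle$ exactly when

$$\operatorname{Tr}(G_iS_s)=0,\qquad [G(w_s),S_s]=0\qquad\text{for all }i,s.\tag{2}$$

With the weights held fixed, the Hessian is

$$-\sum_s\operatorname{Tr}\big(G(w_s)S_sT_s^2\big).\tag{3}$$

## 3 Theoretical Performance Analysis

### 3.1 Number of parameters

The map $\Phi$ has $r(m+d^2/2)$ real parameters. To find the dimension of its target, sort Pauli strings by their leftmost non-identity site. Each of the first $m$ sites contributes $3\cdot4^{k-1}$ strings, and another $4^{k-1}-1$ live on the last $k-1$ qubits. Hence

$$D:=\dim\mathcal V=(3m+1)4^{k-1}-1.$$

### 3.2 Theoretical classification ability

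Let $N(n,k)$ be the least $r$ for which VSQL can classify every window-separable data set.

**Theorem 1.** *VSQL can classify a data set of $M$ states if and only if it is window-separable. In that case $\min\{M-1,N(n,k)\}$ circuits suffice, and*

$$\frac{(3m+1)4^{k-1}-1}{m+2\cdot4^{k-1}}\ \le\ N(n,k)\ \le\ \min\Big\{\Big\lceil\frac{3m+1}2\Big\rceil+2,\ \ 3\cdot4^{k-1}+1\Big\}.$$

*For $n=k\ge3$ the upper bound is attained: $N(k,k)=4$.*

The case $M=2$ is the criterion of [1]. The proofs of our three theorems are in the supplementary material.

**Corollary 1.1.** *Uniformly in $n$ and $k$, $N(n,k)=\Theta(\min\{m,4^k\})$. If $2^k\ge3m$, then*

$$\lceil(3m+1)/2\rceil\le N(n,k)\le\lceil(3m+1)/2\rceil+2.$$

*If $m\ge16^k$, then $N(n,k)$ is $3\cdot4^{k-1}$ or $3\cdot4^{k-1}+1$.*

To see this, put $a=4^{k-1}$. The lower bound of Theorem 1 is at least $\frac12\min\{3m/2,3a\}$. It exceeds $3m/2$ when $a-1>3m^2/2$, and it exceeds $3a-1$ when $m>6a^2$. These two conditions follow from the respective hypotheses.

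### 3.3 Escape from spurious local minima

Theorem 1 provides good parameters with a number of circuits bounded independently of $k$. Excluding traps costs much more.

**Theorem 2.** *Let $k\ge3$, and fix any loss as in Section 2.3.*

*(a) If $n\ge2k$ and $1\le r\le2^{k-3}$, some window-separable data set has a trap with positive definite Hessian that misclassifies half of the states.*

*(b) If $r>\binom{m+1}2(2^k+3)$, no data set has a trap.*

At $r=2^{k-3}$, the number of parameters exceeds $D$ by a factor of order at least $2^k/m$. So these traps are not explained by a shortage of parameters. They come from sharing circuits between windows, as the next result shows.

**Theorem 3.** *For all $n\ge k\ge1$, untied VSQL with four circuits per window can classify every window-separable data set, and it has no traps. The statement is false with three in place of four.*

The proofs of Theorems 2(b) and 3 show more. On any data set, every local minimum is a stationary point of the loss over all of $\mathcal V\times\mathbb R$. For convex $\ell$ it is therefore a global minimum.

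## 4 Discussions

For wide windows, full classification ability costs about $3m/2$ sliding circuits, while freedom from traps costs exponentially many in $k$. Untying provides both with $4m$ circuits. The gap of two in Corollary 1.1 and the dependence on $m$ in Theorem 2 remain open.

Our upper bounds use general $k$-qubit unitaries, which have polynomial size for $k=O(\log n)$. The lower bounds on $N$ hold for every ansatz, and the traps persist in every continuous ansatz that reaches them. Absence of traps transfers to gate angles wherever the map from angles to $\mathcal S$ is open, by the principle in [10]. We make no claim about convergence rates or about trajectories whose weights diverge.

## References

1. G. Li, Z. Song, X. Wang. VSQL: Variational shadow quantum learning for classification. AAAI 2021; arXiv:2012.08288.
2. P.-W. Huang, P. Rebentrost. Post-variational quantum neural networks. arXiv:2307.10560.
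3. Y. Nakamura. Any Hermitian matrix is a linear combination of four projections. Linear Algebra Appl. 61 (1984).
4. V. Rabanovich. Every bounded self-adjoint operator is a real linear combination of 4 orthoprojections. Preprint, 2016.
5. H.-Y. Lin, H.-H. Tseng, S. Y.-C. Chen, S. Yoo. Adaptive non-local observable on quantum neural networks. arXiv:2504.13414.
6. I. Bashir, Y. Wang, M. Huang, K. Li, Q. Qin. Observable-level expressivity in fixed-readout quantum neural networks. arXiv:2611.30175.
7. X. You, X. Wu. Exponentially many local minima in quantum neural networks. ICML 2021; arXiv:2110.02479.
8. E. Anschuetz, B. Kiani. Quantum variational algorithms are swamped with traps. Nat. Commun. 13 (2022).
9. M. Larocca et al. Theory of overparametrization in quantum neural networks. Nat. Comput. Sci. 3 (2023).
10. E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
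11. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*, Section 2.8. Springer, 1998.
12. T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. ICML 2018.
13. A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint*, Chapter 20. Springer, 2004.

---

# Supplementary Material

Section A collects the auxiliary lemmas. Section B proves Theorems 1, 2 and 3.

## A Auxiliary lemmas

**Lemma S1.** *Let $r_0=\lceil3(m+1)/2\rceil$. There are unit vectors $\nu_1,\dots,\nu_{r_0}\in\mathbb R^3$ and a matrix $W\in\mathbb R^{m\times r_0}$ such that $\sum_sW_{is}\nu_s=0$ for every $i$, and the map*

$$\bigoplus_s\nu_s^\perp\to(\mathbb R^3)^m,\qquad(\xi_s)_s\mapsto\Big(\sum_sW_{is}\xi_s\Big)_i$$

*is onto.*

*Proof.* Let $x,y,z$ be the standard basis. Take $\nu_1,\nu_2,\nu_3$ to be $x-y$, $y-z$, $z-x$, each divided by $\sqrt2$. The first row of $W$ is the relation $\nu_1+\nu_2+\nu_3=0$. Its map is onto because $\nu_1^\perp+\nu_2^\perp=\mathbb R^3$.

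For each further pair of rows, add three new vectors equal to $x,y,z$, with the relations

$$x-y-\sqrt2\nu_1=0,\qquad y-z-\sqrt2\nu_2=0.$$

On the new variables the map is $(\xi_x,\xi_y,\xi_z)\mapsto(\xi_x-\xi_y,\xi_y-\xi_z)$. An element of its kernel has all three components equal and orthogonal to $x,y,z$, so it vanishes. Both spaces have dimension six, so this map is onto.

If one row remains, add two vectors $x,y$ with the first relation, and use $x^\perp+y^\perp=\mathbb R^3$. The whole map is block triangular with surjective diagonal blocks. It uses $r_0$ vectors. ∎

For a finite set $\mathcal X\subset\mathcal V$ of sufficiently small matrices, define the data set

$$\mathcal D(\mathcal X)=\{(2^{-n}I+x,\,+1),\ (2^{-n}I-x,\,-1):x\in\mathcal X\}.$$

Its margins are $\langle H,x\rangle\pm b$. Data near the maximally mixed state are also used in [7].

**Lemma S2.** *If the image of $\Phi$ with $r$ circuits is not dense in $\mathcal V$, then $N(n,k)>r$.*

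*Proof.* The image is a cone, so some unit vector $H_*$ lies outside its closure. Let $(e_j)$ be an orthonormal basis of $H_*^\perp$, and let $\mathcal X$ be a small positive multiple of $\{\varepsilon H_*\pm e_j\}$. Then $(H_*,0)$ classifies $\mathcal D(\mathcal X)$.

Any classifying pair $(H,b)$ satisfies $|\langle H,e_j\rangle|<\varepsilon\langle H,H_*\rangle$ for all $j$. So $H/\langle H,H_*\rangle$ is within $\varepsilon\sqrt D$ of $H_*$. For small $\varepsilon$, such an $H$ is not in the image. ∎

The next lemma builds a bad objective from a parametrization, in the spirit of [7, 10].

**Lemma S3.** *Let $0\ne G\in\mathcal V$. Suppose that $p$ is critical for $\langle G,\Phi\rangle$, that the Hessian $Q$ of this function is positive definite on $\ker d\Phi(p)$, and that $\Phi(p)\ne0$. Then, for some window-separable data set, $(p,0)$ is a trap with positive definite Hessian that misclassifies half of the states.*

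*Proof.* Since $\Phi$ is linear in the weights, $\Phi(p)\in\operatorname{im}d\Phi(p)\subset G^\perp$. Choose a basis $(e_j)$ of $G^\perp$ with $\langle\Phi(p),e_j\rangle=1$ for all $j$. For small $\eta>0$, the intermediate value theorem gives $\eta'\in(\eta/2,2\eta)$ with $\eta\ell'(\eta)=\eta'\ell'(-\eta')$. Take

$$\mathcal X=\{\eta e_j-\varepsilon G,\ -\eta'e_j-\varepsilon G\}_j .$$

The pair $(-G,0)$ classifies $\mathcal D(\mathcal X)$. At $(p,0)$, half of the margins are $\eta$ and half are $-\eta'$.

At this point the derivative of the loss in $b$ is zero. Its gradient in $H$ is $c\varepsilon G$, with $c>0$ independent of $\varepsilon$. So $(p,0)$ is critical, and its Hessian is

$$2\sum_{x\in\mathcal X}\ell''(\langle\Phi(p),x\rangle)\big[\langle d\Phi(\dot p),x\rangle^2+\dot b^2\big]+c\varepsilon Q(\dot p).$$

The first term is positive semidefinite and does not depend on $\varepsilon$. Its kernel is $\ker d\Phi(p)\times\{0\}$, where $Q$ is positive definite. The sum is therefore positive definite for small $\varepsilon$. ∎

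Call $S_s$ *free* at $p$ if, for every neighborhood $\mathcal N$ of $p$, the values of $S_s$ on $\{p'\in\mathcal N:\Phi(p')=\Phi(p)\}$ contain a nonempty open subset of $\mathcal S$. The next lemma uses the familiar device of moving a local minimum along a fiber [12].

**Lemma S4.** *Consider a local minimum of either model, and let $G\in\mathcal V$ be the gradient of the loss in $H$ there.*

*(i) If $S_s$ is free, then $G_i=0$ for every $i$ for which $w_{is}$ is trainable.*

*(ii) If all $G_i$ vanish, the point is stationary in $(H,b)$ and is not a trap.*

*Proof.* (i) Nearby points with the same $(H,b)$ are local minima with the same $G$. Stationarity in $w_{is}$ gives $\operatorname{Tr}(G_iS)=0$ on an open subset of $\mathcal S$. By analyticity this holds on all of $\mathcal S$, which spans $\mathcal H_0$.

(ii) We have $G=0$, and the derivative in $b$ also vanishes. Suppose that $(H_*,b_*)$ has margins $z_j^*>0$. Differentiating in that direction gives $\sum_j\ell'(z_j)z_j^*=0$. So every $\ell'(z_j)$ is zero, which forces $z_j>0$. ∎

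**Lemma S5.** *Let $0\ne\Gamma\in\mathcal H_0$ and $S\in\mathcal S$ satisfy $[\Gamma,S]=0$ and $\operatorname{Tr}(\Gamma S)=0$. Then the form $-\operatorname{Tr}(\Gamma ST^2)$ on the tangent space at $S$ has at least $d-2$ negative eigenvalues.*

*Proof.* Put $h=d/2$. Let $x_1\le\dots\le x_h$ and $y_1\le\dots\le y_h$ be the eigenvalues of $\Gamma$ on the $+1$ and $-1$ eigenspaces of $S$. Both lists sum to zero. In a joint eigenbasis the form is $-\sum_{a,c}(x_a-y_c)|Z_{ac}|^2$, where the complex matrix $Z$ is the off-diagonal block of $T$.

For each nonzero cyclic shift $t$, we have $\sum_a(x_a-y_{a+t})=0$. If all terms vanished, the shifted list would be nondecreasing. Then $y$ would be constant and $x=y=0$, contradicting $\Gamma\neq0$. So each of the $h-1$ shifts supplies its own pair with $x_a>y_c$. Each pair gives two real negative directions. ∎

The last lemma is a variant of the second-order open mapping theorem of geometric control [13].

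**Lemma S6.** *Let $\Psi$ be a smooth map from a manifold to $\mathbb R^q$. Suppose that it sends some neighborhood of $p$ to a set that is not a neighborhood of $\Psi(p)$. Then, for some unit vector $\Gamma$, the point $p$ is critical for $\langle\Gamma,\Psi\rangle$ and the Hessian there has at most $q$ negative eigenvalues.*

*Proof.* Use coordinates with $p=0$. There are a closed ball $B$ about $0$ and points $y_j\to\Psi(0)$ outside $\Psi(B)$. Put $\kappa_j=\|y_j-\Psi(0)\|^{1/2}$, and let $p_j$ minimize $\|\Psi(x)-y_j\|+\kappa_j\|x\|^2$ on $B$. Comparison with $x=0$ gives $\|p_j\|^2\le\kappa_j$. So $p_j\to0$, and $p_j$ is eventually interior.

Let $\Gamma_j$ be the unit vector along $\Psi(p_j)-y_j$. At $p_j$, the gradient of $\langle\Gamma_j,\Psi\rangle$ is $-2\kappa_jp_j$. Its Hessian is at least $-2\kappa_j$ on $\ker d\Psi(p_j)$, a subspace of codimension at most $q$. So at most $q$ eigenvalues are below $-2\kappa_j$. Now pass to a subsequence along which $\Gamma_j$ converges. ∎

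## B Proof details

### B.1 Proof of Theorem 1

Window-separability is necessary because $\Phi$ takes values in $\mathcal V$. Conversely, suppose that $(H,b)\in\mathcal V\times\mathbb R$ classifies the data.

**The bound $M-1$.** The vector $(\operatorname{Tr}H(\rho_j-\rho_1))_{j\ge2}\in\mathbb R^{M-1}$ lies in the span of the corresponding vectors of local Pauli strings. So it is a combination of at most $M-1$ of them. Use one circuit for each, and adjust the bias.

**The upper bounds on $N$.** Let $\mathcal A\subset\mathcal H_0$ be the subspace with zero partial trace over the first qubit. Sorting Pauli strings as in Section 3.1 gives

$$H=\sum_{i=1}^mA_i^{(i)}+(I\otimes B)^{(m)},\qquad A_i\in\mathcal A,\quad\operatorname{Tr}B=0.$$

We first remove $B$ with one circuit. Work in an eigenbasis of $B$, and let $C$ be the diagonal matrix of partial sums of its eigenvalues. Then $B=C-VCV^\dagger$ for a cyclic shift $V$. For $\mu>\|C\|$, the matrix

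$$S_0=\frac1\mu\begin{pmatrix}C&\sqrt{\mu^2-C^2}\,V^\dagger\\ V\sqrt{\mu^2-C^2}&-VCV^\dagger\end{pmatrix}$$

belongs to $\mathcal S$, and its partial trace over the first qubit is $B/\mu$. Thus $I\otimes B-2\mu S_0\in\mathcal A$. Absorbing this difference into $A_m$ leaves

$$H=\sum_iA_i^{(i)}+2\mu S_0^{(m)},\qquad A_i\in\mathcal A.$$

Expanding the $A_i$ in the Pauli basis of $\mathcal A$ proves $N\le3\cdot4^{k-1}+1$.

For the other bound, take $\nu_s$ and $W$ from Lemma S1 and set $R_s=(\nu_s\cdot\sigma)\otimes I\in\mathcal S$. Then $\sum_sW_{is}R_s=0$. Tensor the surjection of that lemma with the Hermitian matrices on $k-1$ qubits. This yields matrices

$$T_s\in\operatorname{span}_{\mathbb R}\{(\xi\cdot\sigma)\otimes K:\xi\perp\nu_s,\ K=K^\dagger\}\quad\text{with}\quad\sum_sW_{is}T_s=A_i\ \text{ for all }i.$$

Each $T_s$ anticommutes with $R_s$. Let $S_s(\varepsilon)$ be the image of $\varepsilon T_s$ in the chart (1) at $R_s$. Then

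$$\sum_s\frac{W_{is}}\varepsilon S_s(\varepsilon)=A_i+O(\varepsilon).$$

There are finitely many margins, so all of them stay positive for small $\varepsilon$. Including $S_0$, we have used $r_0+1=\lceil(3m+1)/2\rceil+2$ circuits.

**The lower bound.** Neither a polynomial map nor taking closure increases the dimension of a semialgebraic set [11]. Hence the image of $\Phi$ is not dense when $r(m+d^2/2)<D$. Apply Lemma S2.

**The case $n=k\ge3$.** We use a spectral obstruction of the kind familiar for three projections [4]. Order eigenvalues decreasingly, and put $g(A)=\lambda_2(A)+\lambda_{d-1}(A)$.

Every word of odd length in $S,S'\in\mathcal S$ is conjugate to $S$ or $S'$, so it has trace zero. Thus all odd moments of $\alpha S+\beta S'$ vanish. Its spectrum is symmetric, and $g(\alpha S+\beta S')=0$.

Now take $H_*=|0\rangle\langle0|-I/d$. Since $d\ge8$, rank-one interlacing gives, for all $\gamma\in\mathbb R$ and $S''\in\mathcal S$,

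$$g(H_*-\gamma S'')=(|\gamma|-1/d)+(-|\gamma|-1/d)=-2/d.$$

By Weyl's inequality, $H_*$ has operator-norm distance at least $1/d$ from every $\alpha S+\beta S'+\gamma S''$. Lemma S2 gives $N(k,k)\ge4$. ∎

### B.2 Proof of Theorem 2(a)

We construct a point $p$ and a matrix $G$ that satisfy Lemma S3.

**Step 1: the circuits.** Write a window as $\mathbb C^2\otimes\mathbb C^{d/4}\otimes\mathbb C^2$. Since $2r\le d/4$, the middle factor contains orthonormal vectors $e_1,\dots,e_r,f_1,\dots,f_r$. We regard a vector $x$ of the middle factor as the window vector $|0,x,0\rangle$. Put

$$F=\operatorname{span}\{|0,x,1\rangle,\ |1,x,0\rangle:x\perp e_1\},\qquad\dim F=d/2-2>0.$$

On the span of the $e_j$, define

$$A_0=\delta\operatorname{diag}(1,\dots,r),\qquad A_1=vv^\dagger,\qquad v=r^{-1/2}\sum_je_j,$$

where $0<\delta<1/r$. Let $u_s$ be a unit top eigenvector of $A_0+sA_1$, for $s=1,\dots,r$. Its eigenvalue $\lambda_s$ lies in $[s,s+r\delta]$, so the $\lambda_s$ are distinct and exceed $r\delta$. The eigenvalue equation gives $u_s\propto\sum_j(\lambda_s-j\delta)^{-1}e_j$. Cauchy matrices are invertible, so the $u_s$ are linearly independent.

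Hence the planes $U_s=\operatorname{span}(u_s,f_s)\subset F^\perp$ form a direct sum. Let $Q_s$ and $P_F$ be the orthogonal projections onto $U_s$ and $F$. Define $p$ by

$$S_s=2(P_F+Q_s)-I,\qquad w_{1s}=1,\qquad w_{ms}=s,\qquad w_{is}=0\ \text{ for }1<i<m.$$

Windows $1$ and $m$ are disjoint, and $\sum_sS_s$ acts as $r$ on $F$. So $\Phi(p)\ne0$.

**Step 2: the matrix $G$.** Put $\alpha_0=(r+1)\delta$ and $\alpha_1=1$. For $j=0,1$, extend $A_j$ to a Hermitian matrix $B_j$ on the whole window as follows:

- $B_j=0$ on $F$.
- $B_jf_s=(\alpha_j-u_s^\dagger A_ju_s)f_s$ for each $s$.
- On the orthogonal complement $R$ of $F$ and all $e_s,f_s$, let $B_j$ be the scalar $\kappa_j$ for which $\operatorname{Tr}B_j=2\alpha_j$. Here $\dim R\ge d/4+2$.

The eigenvalues on the $f_s$ are positive for $B_0$ and nonnegative for $B_1$. They tend to zero with $\delta$, since $u_su_s^\dagger\to vv^\dagger$. Therefore $\kappa_0\to0$ and $\kappa_1\to1/\dim R$. Fix $\delta$ small enough that

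$$B_0+sB_1\ \text{ is positive definite on }F^\perp\qquad(s=1,\dots,r).\tag{S1}$$

By construction,

$$\operatorname{Tr}(B_jS_s)=2\alpha_j-\operatorname{Tr}B_j=0,\qquad[B_0+sB_1,S_s]=0.\tag{S2}$$

To handle the interior windows, let $K_t=\sigma_z\otimes f_tf_t^\dagger\otimes\sigma_z$. The matrix with entries $\operatorname{Tr}(K_tS_s)=2(\delta_{st}-2)$ is invertible. Also, $K_t^{(i)}$ has zero partial trace onto any other window, because that window omits one of its two end qubits.

Let $\tilde B_j$ be the traceless part of $B_j$, and set

$$G=2^{k-n}\Big(\tilde B_0^{(1)}+\tilde B_1^{(m)}+\sum_{1<i<m}\sum_tc_{it}K_t^{(i)}\Big).$$

Then $G_1=\tilde B_0$ and $G_m=\tilde B_1\neq0$. For each interior $i$ separately, choose the $c_{it}$ so that $\operatorname{Tr}(G_iS_s)=0$ for all $s$. Together with (S2), this gives (2). So $p$ is critical for $\langle G,\Phi\rangle$.

**Step 3: the kernel of $d\Phi(p)$.** Let $(\dot w,T)$ lie in this kernel. Pairing $d\Phi(\dot w,T)=0$ with $K_t^{(i)}$ shows that $\dot w_{is}=0$ for interior $i$. The two remaining windows are disjoint, so

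$$\sum_s(\dot w_{1s}S_s+T_s)=0,\qquad\sum_s(\dot w_{ms}S_s+sT_s)=0.$$

Write $T_s=Z_s+Z_s^\dagger+Y_s+Y_s^\dagger$, with $Z_s=P_FT_s$ and $Y_s=Q_sT_s$. Compressing the equations to $F$ gives $\sum_s\dot w_{1s}=\sum_s\dot w_{ms}=0$. Compressing them to $F^\perp$ then gives

$$\sum_s(2\dot w_{1s}Q_s+Y_s+Y_s^\dagger)=0,\qquad\sum_s(2\dot w_{ms}Q_s+sY_s+sY_s^\dagger)=0.\tag{S3}$$

Choose $U_0$ with $F^\perp=U_0\oplus U_1\oplus\dots\oplus U_r$. Let $\Pi_0,\dots,\Pi_r$ be the associated oblique projections, and put $Y_0=0$. We have $\Pi_tY_s=\delta_{st}Y_s$ and $\Pi_tQ_s=\delta_{st}Q_s$.

For $t\ne s$, multiply (S3) by $\Pi_s$ on the left and $\Pi_t^\dagger$ on the right:

$$Y_s\Pi_t^\dagger+\Pi_sY_t^\dagger=0,\qquad sY_s\Pi_t^\dagger+t\Pi_sY_t^\dagger=0.$$

Hence $\Pi_tY_s^\dagger=0$ for all $t\ne s$, and the range of $Y_s^\dagger$ lies in $U_s$. But $Q_sY_s^\dagger=Q_sT_sQ_s=0$, so $Y_s=0$. The $Q_s$ are linearly independent, so (S3) now gives $\dot w=0$.

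**Step 4: the Hessian.** On the kernel, $S_sT_s^2=Z_sZ_s^\dagger-Z_s^\dagger Z_s$. This matrix is traceless, and $B_0,B_1$ vanish on $F$. So (3) equals

$$\sum_s\operatorname{Tr}\big(Z_s(B_0+sB_1)Z_s^\dagger\big).$$

The range of $Z_s^\dagger$ lies in $F^\perp$. By (S1), the sum is positive unless all $Z_s$ vanish. Lemma S3 completes the proof. ∎

### B.3 Proof of Theorem 2(b)

By Lemma S4, it suffices to find a free circuit at every parameter point.

Choose a subspace $\mathcal W\subset\mathbb R^m$ of least dimension $j$ such that $J=\{s:w_s\in\mathcal W\}$ has more than $\binom{j+1}2(d+3)$ elements. The whole space qualifies, so $\mathcal W$ exists. Fix $s_0\in J$. If $j=0$, then $w_{s_0}=0$ and $S_{s_0}$ is free.

Suppose that $j\ge1$. Let $(w_s,S_s)$ vary in $\mathcal W\times\mathcal S$ for $s\in J\setminus\{s_0\}$, and consider

$$\Psi=\sum_{s\in J\setminus\{s_0\}}w_s\otimes S_s\ \in\ \mathcal W\otimes\mathcal H_0.$$

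A nonzero vector of the target can be viewed as a nonzero linear map $\Gamma:\mathcal W\to\mathcal H_0$. By minimality of $j$, its kernel contains at most $\binom j2(d+3)$ of the columns $w_s$. So $\Gamma(w_s)\ne0$ for at least $j(d+3)$ indices in $J\setminus\{s_0\}$.

Suppose that the given point is critical for $\langle\Gamma,\Psi\rangle$. Then $\Gamma(w_s)$ commutes with $S_s$ and is orthogonal to it. By Lemma S5, the number of negative eigenvalues of the Hessian is at least

$$j(d+3)(d-2)>j(d^2-1)=\dim(\mathcal W\otimes\mathcal H_0),$$

where we used $d\ge8$.

Lemma S6 now shows that $\Psi$ maps neighborhoods of the given point to neighborhoods of its image. Thus every small change in $w_{s_0}\otimes S_{s_0}$ can be cancelled by a small change in the other circuits and weights of $J$. This leaves $\Phi$ unchanged, so $S_{s_0}$ is free. ∎

### B.4 Proof of Theorem 3

Three circuits fail for $n=k\ge3$, by Theorem 1.

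**Existence of a classifier.** This part is the standard four-projection argument (cf. [3]). Diagonalize $A\in\mathcal H_0$, and let $c_j$ be the partial sums of its eigenvalues. Then

$$A=\operatorname{diag}(c_1,-c_1,c_3,-c_3,\dots)+\operatorname{diag}(0,c_2,-c_2,\dots,0).$$

After reordering the basis, each summand is a direct sum of blocks $c\sigma_z$. Take $\mu>\max_j|c_j|$. Each block is $\mu/2$ times the sum of the two involutions $(c\sigma_z\pm\sqrt{\mu^2-c^2}\,\sigma_x)/\mu$. So $A$ is a combination of four elements of $\mathcal S$, and the model realizes all of $\mathcal V$.

**Absence of traps.** By Lemma S4(ii), it suffices to rule out a local minimum at which $\Gamma:=G_i\ne0$ for some $i$. Vary only the circuits and weights of window $i$. Write its observable as $A=\sum_{s=1}^4w_sS_s$, where the $w_s$ are now scalars.

If $w_s=0$, then $S_s$ is free. If $A=0$, then every $S_s$ is free, because we may conjugate all four by a common unitary. By Lemma S4(i), therefore, all $w_s\ne0$ and $A\ne0$. Changing signs of the pairs $(w_s,S_s)$, we assume $w_s>0$.

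The first-order conditions are $[\Gamma,S_s]=0$ and $\operatorname{Tr}(\Gamma S_s)=0$. By (1), local minimality also gives, for tangent vectors $T_s$,

$$\sum_sw_sT_s=0\ \Longrightarrow\ \sum_sw_s\operatorname{Tr}(\Gamma S_sT_s^2)\le0.\tag{S4}$$

We derive the contradiction $A=0$ in three steps.

**Step 1: descent directions are independent.** Let $E,F$ be sums of eigenspaces of $\Gamma$, with every eigenvalue on $E$ larger than every eigenvalue on $F$. Each $S_s$ preserves both spaces. Define

$$\mathcal M=\{Z:Z=P_EZP_F\},\qquad\mathcal M_s^\pm=\{Z\in\mathcal M:S_sZ=\pm Z=-ZS_s\}.$$

For $0\ne Z\in\mathcal M_s^+$, the matrix $T=Z+Z^\dagger$ is tangent at $S_s$, and

$$\operatorname{Tr}(\Gamma S_sT^2)=\operatorname{Tr}(\Gamma ZZ^\dagger)-\operatorname{Tr}(\Gamma Z^\dagger Z)>0.$$

By (S4), the four spaces $\mathcal M_s^+$ therefore form a direct sum.

**Step 2: each $S_s$ is traceless on each eigenspace of $\Gamma$.** For $t$ outside the spectrum of $\Gamma$, let $E$ and $F$ be the spectral subspaces above and below $t$. Call their dimensions $e$ and $f$, and put $\tau_s(t)=\operatorname{Tr}(S_sP_E)=-\operatorname{Tr}(S_sP_F)$. Then

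$$\dim_{\mathbb C}\mathcal M_s^+=\tfrac14(e+\tau_s)(f+\tau_s).$$

By Step 1, these four dimensions sum to at most $ef$. Hence

$$\sum_s\big(d\,\tau_s(t)+\tau_s(t)^2\big)\le0.$$

On the other hand, $\int_{\mathbb R}\tau_s(t)\,dt=\operatorname{Tr}(\Gamma S_s)=0$. Integrating the inequality shows that all the step functions $\tau_s$ vanish. This proves the claim.

**Step 3: $A=0$.** Let $E,F$ be single eigenspaces of $\Gamma$, with eigenvalues $\lambda>\lambda'$. By Step 2, each $\mathcal M_s^+$ has a quarter of the dimension of $\mathcal M$. So $\mathcal M=\bigoplus_s\mathcal M_s^+$.

Given $Y\in\mathcal M$, let $Y_s^\pm$ be its orthogonal projections onto $\mathcal M_s^\pm$. Then $\frac12[S_s,Y]=Y_s^+-Y_s^-$. Using the direct sum, choose $V_s\in\mathcal M_s^+$ with

$$\tfrac12[A,Y]=\sum_sw_s(Y_s^+-Y_s^-)=\sum_sw_sV_s.$$

Pairing with $Y$ gives, in the Hilbert–Schmidt norm,

$$c:=\tfrac12\langle Y,[A,Y]\rangle=\sum_sw_s\big(\|Y_s^+\|^2-\|Y_s^-\|^2\big)=\sum_sw_s\langle Y_s^+,V_s\rangle.$$

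Apply (S4) to $T_s=Z_s+Z_s^\dagger$, where $Z_s=Y_s^+-V_s-Y_s^-$. After division by $\lambda-\lambda'$, it reads

$$0\ge\sum_sw_s\big(\|Y_s^+-V_s\|^2-\|Y_s^-\|^2\big)=-c+\sum_sw_s\|V_s\|^2.$$

Thus $c\ge0$ for every $Y$.

Take $Y=uv^\dagger$, where $u\in E$ and $v\in F$ are eigenvectors of $A$. We find that every eigenvalue of $A|_E$ is at least every eigenvalue of $A|_F$. Both restrictions are traceless by Step 2, so both vanish.

Finally, $\Gamma$ is nonzero and traceless, so it has at least two eigenspaces. Each of them occurs in such a pair $(E,F)$. Hence $A=0$, which is the required contradiction. ∎
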